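\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{One-Step Convergence Rate Analysis of LION}
\author{Claude}
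\date{Autonomous unpublished manuscript}

\begin{abstract}
The LION optimizer trains neural networks with the sign of a momentum vector and decoupled weight decay. Dong, Li, and Lin proved that it approaches the Karush-Kuhn-Tucker (KKT) conditions of a box-constrained problem at the rate $\bO(\sqrt dK^{-1/4})$, in dimension $d$ and after $K$ iterations. We give a simpler proof of their theorem, with the same assumptions and constants. Existing analyses either expand the momentum error over all past iterations or work with its square. We measure it by the Huber function, which is Lipschitz, smooth, and convex. One use of each property controls the error over a single iteration, and the theorem follows from one telescoping sum. The result for the unconstrained problem is recovered as well.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Several optimizers used in deep learning average their stochastic gradients and then discard the magnitude of the average. LION \cite{lion} is a prominent example: it keeps only the coordinatewise sign. Dong et al.\ \cite{dong} showed that, for a smooth objective and noise of bounded variance, LION has the rate $\bO(\sqrt dK^{-1/4})$ in an $\ell_1$ measure of stationarity. The exponent of $K$ agrees with the lower bound for nonconvex stochastic optimization \cite{arjevani}.

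Most of the work in such a proof goes into the momentum error, that is, the difference between the momentum and the true gradient. Three things happen to this error in each iteration. It shrinks by a fixed factor, it receives centered noise, and it drifts because the gradient has moved. The norm of the error handles the drift through the triangle inequality, but that inequality cannot exploit the zero mean of the noise. The usual remedy is to unroll the recursion and look for cancellation among all past noise terms. The squared norm exploits the zero mean at once, but it couples the drift to the error, and the square must be removed afterwards.

In this paper, we replace the tip of the norm by a parabola. The resulting Huber function treats the drift as the norm does and the noise as the squared norm does. The momentum analysis then reduces to the three inequalities in \eqref{eq:chain}, which involve only one iteration and lose nothing against the constants of \cite{dong}.

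\noindent\textbf{Paper organization.} Section \ref{sec:bg} fixes the setting and compares the available proofs. Section \ref{sec:ca} states the constrained and unconstrained results, and Section \ref{sec:c} concludes. Complete proofs are in \ref{sec:p}. A short extension to heavy-tailed noise is in \ref{sec:ht}.

\section{Background}\label{sec:bg}

Training a model with parameter $\btheta$, loss $\hat f$, and data distribution $\mathcal D$ leads to the problem
\begin{equation}\label{eq:unc}
\min_{\btheta\in\R^d} f(\btheta)=\E_{\bzeta\sim\mathcal D}\big[\hat f(\btheta,\bzeta)\big].
\end{equation}
Chen et al.\ \cite{lionk} observed that LION with weight decay $\lambda>0$ is naturally a method for the constrained version
\begin{equation}\label{eq:con}
\min_{\btheta\in\mathcal F} f(\btheta),\qquad \mathcal F=\{\btheta:\lambda\|\btheta\|_\infty\le1\}.
\end{equation}

\subsection{Notations}

Vectors are bold and carry the iteration number as a superscript. A norm without a subscript is Euclidean, and $\sign(0)=0$. The initial point $\btheta^1$ is deterministic, and $\E_k$ is the expectation conditional on the samples $\bzeta^1,\dots,\bzeta^{k-1}$. The number $f^\star$ is any finite lower bound for $f$ on $\mathcal F$, such as the optimal value of \eqref{eq:con} or, when finite, of \eqref{eq:unc}. We write
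\[
\Delta=f(\btheta^1)-f^\star,\qquad
G(\btheta)=\lambda\ip{\nabla f(\btheta)}{\btheta}+\|\nabla f(\btheta)\|_1 .
\]
A function $\varphi$ is $\ell$-smooth if its gradient is $\ell$-Lipschitz. Integrating along a segment then gives
\begin{equation}\label{eq:smooth}
\varphi(\x+\y)\le\varphi(\x)+\ip{\nabla\varphi(\x)}{\y}+\frac{\ell}{2}\|\y\|^2 .
\end{equation}

\subsection{Related Work}

One line of analysis follows the treatment of normalized SGD by Cutkosky and Mehta \cite{cm}. The error recursion is unrolled into an initial term, a sum of drifts, and a sum of noises. The last is bounded through its second moment and martingale orthogonality, and each of the three parts produces a geometric series. Sun et al.\ \cite{sun} take this route for SignSGD with momentum, and Kovalev \cite{kovalev} gives a compact version for general norms and a single momentum parameter. Dong et al.\ \cite{dong}, whose theorems we reprove, carry it out for the two momentum parameters of LION. The recent results of Yu et al.\ \cite{yu} and Bolatov et al.\ \cite{lionmuon} allow heavy-tailed noise and also rest on estimates for sums of martingale differences.

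A second line tracks the mean square of the error. It appears in the conditional gradient analyses of Mokhtari et al.\ \cite{mokhtari} and Pethick et al.\ \cite{pethick}, and in the study of LION by Jiang and Zhang \cite{jiang}. Here Young's inequality separates the drift from the error, and a further step returns from second moments to first moments. For momentum parameter $1-\alpha$ and noise level $\sigma$, averaging the squared recursion and taking a root leaves an initial term of order $\sigma/\sqrt{\alpha K}$. This suffices for the rate, but the bound in \cite{dong} has $\sigma/(\alpha K)$ in that place.

Our proof borrows several ideas. The feasibility argument is that of Xie and Li \cite{xie}, as used in \cite{dong}. The handling of the sign is the standard estimate for a Frank-Wolfe step with an inexact gradient, a viewpoint developed for LION by Sfyraki and Wang \cite{sfyraki}. Potentials that add a squared momentum error to the objective are well known, for instance from Cutkosky and Orabona \cite{storm}, and a different Lyapunov function for LION is given in \cite{lionk}. The Huber function \cite{huber} is the Moreau envelope of the norm. The closest precedent we know for our use of it is the work of Chen et al.\ \cite{envelope}, who take a Moreau envelope of a squared norm as a Lyapunov function for contractive stochastic approximation.

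\subsection{Contributions}

The theorems and corollaries of Section \ref{sec:ca} are due to \cite{dong}, and our contribution is their proof. Its new ingredient is the Huber function of the momentum error, which we have not seen used for sign or normalized momentum methods. Compared with the first line of work, it removes the unrolling, the martingale estimate, and the three geometric series. Compared with the second, it removes the cross term between drift and error and the passage through the mean square error. The only probabilistic cancellation we need is that a linear function of the current noise has mean zero.

\section{Convergence Rate Analysis}\label{sec:ca}

Algorithm \ref{alg} recalls the method of \cite{lion}.

\begin{algorithm}[H]
\caption{LION}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\btheta^1$; the momentum starts from the first sample, $\m^0=\g^1$
\FOR{$k=1,\dots,K$}
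\STATE $\g^k=\nabla\hat f(\btheta^k,\bzeta^k)$
\STATE $\bc^k=\beta_1\m^{k-1}+(1-\beta_1)\g^k$
\STATE $\btheta^{k+1}=\btheta^k-\eta\bu^k$, where $\bu^k=\sign(\bc^k)+\lambda\btheta^k$
\STATE $\m^k=\beta_2\m^{k-1}+(1-\beta_2)\g^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The parameters lie in their usual ranges: $\beta_1\in[0,1]$, $\beta_2\in[0,1)$, and $0<\eta\lambda\le1$. These ranges and the choice $\m^0=\g^1$ are also used in the proofs of \cite{dong}, although the statements there do not list them. The assumptions are those of \cite{dong} as well.

\begin{assumption}[Smoothness]\label{a1}
The function $f$ is $L$-smooth.
\end{assumption}
\begin{assumption}[Unbiasedness]\label{a2}
The noise $\bxi^k=\g^k-\nabla f(\btheta^k)$ satisfies $\E_k[\bxi^k]=\mathbf 0$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a3}
$\E_k\|\bxi^k\|^2\le\sigma^2$.
\end{assumption}

\subsection{Constrained Case}

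The following fact explains why $G$ is the quantity to bound. It is not needed in the proofs.

\begin{lemma}[{\cite[Lemma 3.8]{xie}}]\label{lem:kkt}
The KKT points of \eqref{eq:con} are the points $\btheta\in\mathcal F$ with $G(\btheta)=0$.
\end{lemma}

Indeed, $G(\btheta)=\lambda\max_{\x\in\mathcal F}\ip{\nabla f(\btheta)}{\btheta-\x}$, which vanishes at a feasible point exactly when $-\nabla f(\btheta)$ is normal to $\mathcal F$ there. The main theorem bounds the average of $G$ along the iterates.

\begin{theorem}[{\cite[Theorem 2]{dong}}]\label{thm:con}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\btheta^1\in\mathcal F$, and run Algorithm \ref{alg} with
\[
\beta_1=1-\frac{c_1}{\sqrt K},\qquad \beta_2=1-\frac{c_2}{\sqrt K},\qquad \eta=\frac{c_3}{\sqrt dK^{3/4}}.
\]
Then (i) $\btheta^k\in\mathcal F$ and $G(\btheta^k)\ge0$ for all $k$, and (ii) $\frac1K\sum_{k=1}^K\E[G(\btheta^k)]\le B_K$, where
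\[
B_K=\sqrt d\left(\frac{\Delta}{c_3K^{1/4}}+\frac{2\sigma}{c_2K^{1/2}}+\frac{4Lc_3}{c_2K^{1/4}}+\frac{2\sigma(2c_1+c_2)}{\sqrt{c_2}K^{1/4}}+\frac{2Lc_3}{K^{3/4}}\right).
\]
\end{theorem}

For fixed $c_1,c_2,c_3$ this is $\bO(\sqrt dK^{-1/4})$. Balancing the constants gives the dependence on $\sigma$, $L$, and $\Delta$.

\begin{corollary}\label{cor:con}
In Theorem \ref{thm:con}, let $\sigma,L,\Delta>0$ and take
\[
c_1=c_2=\frac{\sqrt{L\Delta}}{\sigma},\qquad c_3=\frac{\Delta^{3/4}}{L^{1/4}\sigma^{1/2}},\qquad K\ge\max\left\{\frac{\sigma^6}{L^3\Delta^3},\frac{L\Delta}{\sigma^2}\right\}.
\]
Then $\frac1K\sum_{k=1}^K\E[G(\btheta^k)]\le B_K\le15\sqrt d\,(\sigma^2L\Delta/K)^{1/4}$.
\end{corollary}

\subsection{Unconstrained Case}

When the weight decay is small, $K$ steps do not bring the iterates near the boundary of $\mathcal F$.

\begin{lemma}[{\cite[Lemma 4]{dong}}]\label{lem:interior}
If $\eta\lambda\le\frac1{2K}$ and $\lambda\|\btheta^1\|_\infty\le\frac12$, then $\lambda\|\btheta^k\|_\infty\le\frac34$ for $1\le k\le K$.
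\end{lemma}

Away from the boundary, $G$ controls the gradient itself, so Theorem \ref{thm:con} yields a guarantee for \eqref{eq:unc}.

\begin{theorem}[{\cite[Theorem 5]{dong}}]\label{thm:unc}
Under the hypotheses of Theorem \ref{thm:con} and Lemma \ref{lem:interior},
\[
\frac1{4K}\sum_{k=1}^K\E\|\nabla f(\btheta^k)\|_1\le B_K .
\]
\end{theorem}

\begin{corollary}\label{cor:unc}
In Theorem \ref{thm:unc}, the parameters of Corollary \ref{cor:con} give
\[
\frac1{4K}\sum_{k=1}^K\E\|\nabla f(\btheta^k)\|_1\le15\sqrt d\left(\frac{\sigma^2L\Delta}{K}\right)^{1/4}.
\]
\end{corollary}

\section{Conclusion}\label{sec:c}

The $\bO(\sqrt dK^{-1/4})$ rate of LION can be proved in the same way as the rate of SGD, by writing an inequality for one iteration and summing it. The potential is the objective plus a multiple of the Huber function of the momentum error, and the smoothness inequality \eqref{eq:smooth} is applied once to each part. This recovers the constrained and unconstrained bounds of \cite{dong} with their constants.

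\appendix

\section{Proof of the Theorems}\label{sec:p}

We establish feasibility first, then the one-step estimate for the momentum error, and then the rates. Put $\alpha=1-\beta_2$ and $\be^k=\m^{k-1}-\nabla f(\btheta^k)$. Lines 4 and 6 of Algorithm \ref{alg} read
\begin{align}
\bc^k-\nabla f(\btheta^k)&=\beta_1\be^k+(1-\beta_1)\bxi^k,\label{eq:c}\\
\be^{k+1}&=\beta_2\be^k+\alpha\bxi^k+\big(\nabla f(\btheta^k)-\nabla f(\btheta^{k+1})\big).\label{eq:e}
\end{align}

\subsection{Proof of Theorem \ref{thm:con} (i)}

\begin{proof}
The triangle inequality applied to $\btheta^{k+1}=(1-\eta\lambda)\btheta^k-\eta\sign(\bc^k)$ gives
\begin{equation}\label{eq:box}
1-\lambda\|\btheta^{k+1}\|_\infty\ge(1-\eta\lambda)\big(1-\lambda\|\btheta^k\|_\infty\big),
\end{equation}
so all iterates lie in $\mathcal F$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
G(\btheta^k)\ge\big(1-\lambda\|\btheta^k\|_\infty\big)\|\nabla f(\btheta^k)\|_1,
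\end{equation}
and the right side is nonnegative.
\end{proof}

In particular $\|\bu^k\|\le2\sqrt d$, so the gradient difference in \eqref{eq:e} has norm at most $D=2L\eta\sqrt d$.

\subsection{The One-Step Lemma}

We may assume $\sigma>0$: Assumption \ref{a3} remains true when $\sigma$ is increased, so the bounds for $\sigma=0$ follow by taking a limit. Set $\tau=\sigma\sqrt\alpha$ and define the Huber function
\[
H(\x)=\begin{cases}\|\x\|^2/(2\tau),&\|\x\|\le\tau,\\ \|\x\|-\tau/2,&\|\x\|>\tau.\end{cases}
\]
It satisfies $H(\x)\ge H(\mathbf 0)=0$ and $\|\x\|\le H(\x)+\tau/2$. Its gradient $\x/\max\{\tau,\|\x\|\}$ is the projection of $\x/\tau$ onto the unit ball. This projection is bounded by one, nonexpansive, and monotone, so $H$ is $1$-Lipschitz, $\frac1\tau$-smooth, and convex.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{a1}--\ref{a3} hold and $\btheta^1\in\mathcal F$. Put $h_1=\E\|\be^1\|$ and $h_k=\E[H(\be^k)]$ for $k\ge2$. Then, for $1\le k\le K$,
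\[
\E\|\be^k\|\le\frac{h_k-h_{k+1}+D}{\alpha}+\sigma\sqrt\alpha .
\]
\end{lemma}

\begin{proof}
For $k\ge2$, the vector $\be^k$ is determined by the earlier samples. Hence \eqref{eq:e} gives
\begin{equation}\label{eq:chain}
\begin{aligned}
\E_k[H(\be^{k+1})]
&\le\E_k[H(\beta_2\be^k+\alpha\bxi^k)]+D&&\quad\text{($H$ is Lipschitz)}\\
&\le H(\beta_2\be^k)+\frac{\alpha^2\sigma^2}{2\tau}+D&&\quad\text{($H$ is smooth)}\\
&\le\beta_2H(\be^k)+\frac{\alpha\tau}{2}+D&&\quad\text{($H$ is convex)}.
\end{aligned}
\end{equation}
The second line is \eqref{eq:smooth}, whose linear term has mean zero. The third uses $H(\mathbf 0)=0$ and $\tau^2=\alpha\sigma^2$. For $k=1$, where $\be^1$ depends on $\bxi^1$, the Lipschitz property and \eqref{eq:smooth} at the origin give $H(\be^2)\le\beta_2\|\be^1\|+\|\alpha\bxi^1\|^2/(2\tau)+D$.

In both cases $h_{k+1}\le(1-\alpha)h_k+\alpha\tau/2+D$, that is, $h_k\le(h_k-h_{k+1}+D)/\alpha+\tau/2$. The claim follows from $\E\|\be^k\|\le h_k+\tau/2$.
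\end{proof}

\subsection{Proof of Theorem \ref{thm:con} (ii)}

\begin{proof}
The function $\x\mapsto\|\x\|_1-\ip{\x}{\sign(\bc^k)}$ is $2\sqrt d$-Lipschitz and vanishes at $\bc^k$. Evaluating it at $\nabla f(\btheta^k)$, and then using \eqref{eq:smooth} for $f$ together with \eqref{eq:c}, we obtain
\begin{align*}
G(\btheta^k)&\le\ip{\nabla f(\btheta^k)}{\bu^k}+2\sqrt d\,\|\bc^k-\nabla f(\btheta^k)\|\\
&\le\frac{f(\btheta^k)-f(\btheta^{k+1})}{\eta}+2L\eta d+2\sqrt d\,\big(\|\be^k\|+(1-\beta_1)\|\bxi^k\|\big).
\end{align*}
Let $V_k=\E[f(\btheta^k)-f^\star]/\eta+2\sqrt d\,h_k/\alpha$, which is nonnegative by (i). Taking expectations, Lemma \ref{lem:step} and $\E\|\bxi^k\|\le\sigma$ yield
\begin{equation}\label{eq:main}
\E[G(\btheta^k)]\le V_k-V_{k+1}+\frac{4L\eta d}{\alpha}+2\sigma\sqrt d\,\big(\sqrt\alpha+1-\beta_1\big)+2L\eta d .
\end{equation}
Since $\be^1=\bxi^1$, we have $h_1\le\sigma$. Averaging over $k$ and using $1-\beta_1\le2(1-\beta_1)/\sqrt\alpha$ gives
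\[
\frac1K\sum_{k=1}^K\E[G(\btheta^k)]\le\frac{\Delta}{\eta K}+\frac{2\sigma\sqrt d}{\alpha K}+\frac{4L\eta d}{\alpha}+2\sigma\sqrt d\,\frac{2(1-\beta_1)+\alpha}{\sqrt\alpha}+2L\eta d .
\]
For $1-\beta_1=c_1/\sqrt K$, $\alpha=c_2/\sqrt K$, and $\eta=c_3/(\sqrt dK^{3/4})$, these are the five terms of $B_K$, in order.
\end{proof}

\subsection{Proof of Lemma \ref{lem:interior} and Theorem \ref{thm:unc}}

\begin{proof}
For $k\le K$, \eqref{eq:box} and Bernoulli's inequality give
\[
1-\lambda\|\btheta^k\|_\infty\ge\frac12\Big(1-\frac1{2K}\Big)^{k-1}\ge\frac14 ,
\]
which is the lemma. Then $G(\btheta^k)\ge\frac14\|\nabla f(\btheta^k)\|_1$ by \eqref{eq:holder}, and Theorem \ref{thm:con} (ii) gives Theorem \ref{thm:unc}.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:con} and \ref{cor:unc}}

\begin{proof}
Substituting the parameters,
\[
B_K=\sqrt d\left(\frac{\sigma^2L\Delta}{K}\right)^{1/4}\left(1+\frac{2}{c_2^{3/2}K^{1/4}}+4+6+\frac{2c_2}{\sqrt K}\right).
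\]
The condition on $K$ reads $K\ge\max\{c_2^{-6},c_2^2\}$, so the last factor is at most $15$.
\end{proof}

\section{Heavy-Tailed Noise}\label{sec:ht}

The same proof works without a finite variance, and it still needs no martingale inequality. Replace Assumption \ref{a3} by $\E_k\|\bxi^k\|^p\le\sigma^p$ for some $p\in(1,2]$, and take $\tau=\sigma\alpha^{1-1/p}$. Since
\[
\|\nabla H(\x+\y)-\nabla H(\x)\|\le\min\{2,\|\y\|/\tau\}\le2(\|\y\|/\tau)^{p-1},
\]
inequality \eqref{eq:smooth} holds for $H$ with the remainder $2\|\y\|^p/\tau^{p-1}$. The noise term $\alpha\tau/2$ in the proof of Lemma \ref{lem:step} therefore becomes $2\alpha^p\sigma^p/\tau^{p-1}=2\alpha\tau$, and \eqref{eq:main} holds with $\frac52\alpha^{1-1/p}$ in place of $\sqrt\alpha$. Averaging it with $1-\beta_1=\alpha=K^{-p/(3p-2)}$ and $\eta=d^{-1/2}K^{-(2p-1)/(3p-2)}$, for $K$ large enough that $\eta\lambda\le1$, gives
\[
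\frac1K\sum_{k=1}^K\E[G(\btheta^k)]=\bO\big(\sqrt d\,K^{-(p-1)/(3p-2)}\big).
\]
This is the exponent obtained for LION in \cite{yu,lionmuon}.

\end{document}
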